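# Synergistic Traffic Assignment with Heterogeneous Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

In synergistic traffic assignment (STA), a road gets cheaper as more travelers share it. Bläsius et al. showed that an equilibrium is reached if everybody repeatedly takes a shortest path under the previous round's costs. We ask what happens if each traveler instead uses a weighted average of past costs, with an individual sequence of weights called a *memory*.

We determine exactly which finite sets of memories can coexist. Simultaneous best response converges in all generic instances, from all histories, if and only if the memories have a *common base*. This means that every traveler blends one shared fading average of past costs with a fading average of their own earlier forecasts. Otherwise, there is a cycle in an acyclic network with the cost function of Bläsius et al. Thus, exponential and power-law memories can be mixed freely, while any two different finite memories can cycle. For arbitrary update schedules, the guarantee holds precisely if everybody has the same non-increasing memory. We also construct an instance in which simultaneous updates always converge but sequential updates can cycle.

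## 1 Introduction

Travelers plan from experience. Someone looking for a road worth sharing does not know tomorrow's traffic and has to estimate it from earlier days. One traveler goes by yesterday, another by the last week, and a third by an app that slowly discounts its records. A transportation system has little control over these choices.

Bläsius et al. [1] model shared travel as *synergistic traffic assignment* (STA), a congestion game in which edge costs decrease with load. Their central result concerns *impact-blind* best response, where agents choose shortest paths under the current costs and ignore their own effect on them. This process converges even if all agents move at once. They close by suggesting that agents could base their routes on historical data. Their proof, however, uses that everybody responds to the same, current costs.

This raises the question of which ways of remembering can share a road network. We give each agent a *memory*, i.e., weights for averaging past edge costs, and characterize the finite sets of memories that preserve convergence. Our positive results hold from every history in every synergistic congestion game that is *generic*, meaning free of ties. Our cycles start from a suitable history. They occur in acyclic networks with the cost function of [1], for any selfishness parameter $r<1$.

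For simultaneous updates, the exact condition is that the memories have a *common base*; see Section 3.3. Convergence turns out to depend on the population as a whole. The process converges if everybody averages over five days, and also if everybody averages over six days, but a mix of the two can cycle. In contrast, agents with exponential or power-law memories may all forget at different speeds; see Section 5.

If arbitrary subsets of the agents may update, no diversity at all is tolerated: everybody must have the same non-increasing memory. Simultaneity can therefore be the cause of convergence. We give an instance where simultaneous updates always converge, while moving one agent at a time can cycle. For classical best response, the roles are the other way around [1, 11].

**Summary of Contributions**

- A characterization of the finite sets of memories for which simultaneous impact-blind best response converges in all generic synergistic games
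- The corresponding characterization for arbitrary schedules
- Explicit answers for finite memories and for mixtures of exponential memories
- An STA instance that cycles sequentially and converges simultaneously

## 2 Related Work

The closest result is the convergence theorem of Bläsius et al. [1], which is the case where everybody remembers only the last round. We are not aware of an earlier characterization of the memories that can be combined.

**Learning from Past Costs.** Weighted averages of past travel times are standard in day-to-day traffic models, whose stability was studied by Horowitz [6] and by Cantarella and Cascetta [3]. Marden et al. [10] prove convergence in potential games for agents with exponentially fading memory, using random inertia. Bielawski et al. [2] show that discounting can prevent chaos for logit learning in simple congestion games. Our agents are deterministic and have no inertia or step size.

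**Networks with Delays.** Marcus and Westervelt [9] and Herz [5] analyze parallel updates in symmetric neural networks whose units average several past states with equal weights. Herz shows that the only attractors are fixed points and periodic cycles.

**Cycles and Duality.** Our method has its roots in control theory. The inequalities behind our potential are of Zames–Falb type [12]. Kharitenko and Scherer [8] use linear programming duality over periodic signals to show that the Zames–Falb stability test is exact if the dimension is unrestricted. Goujaud et al. [4] find symmetric cycles of optimization methods by linear programming. We borrow the idea of dualizing the search for a cycle. What we add is an explicit solution of the dual system for an arbitrary population, and a realization of the primal solutions by unit agents in a road network.

## 3 Models and Notation

A *congestion game* has agents $[k]$ and a finite set $E$ of resources. Agent $i$ chooses a *strategy* $p\subseteq E$ from a set $P_i$. We identify strategies with their incidence vectors, so a *profile* $S=(p^1,\dots,p^k)$ has the *load vector* $\ell=\sum_i p^i$. Its *cost vector* is $c(\ell)=(c_e(\ell_e))_{e\in E}$. The game is *synergistic* if all $c_e$ are non-increasing. The profile is an (impact-blind) *equilibrium* if each $p^i$ minimizes $\langle c(\ell),p\rangle$ over $P_i$.

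In STA, the resources are the edges of a directed graph, and $P_i$ consists of all paths from the origin of $i$ to its destination. For our cycles, fix any strictly decreasing $f\colon\mathbb N\to(0,\infty)$. An *$f$-network* is an STA game on an acyclic graph with $c_e(\ell)=d(e)f(\ell)$ for travel times $d(e)>0$. The costs used in [1] correspond to $f(\ell)=r+(1-r)/(\ell+1)$.

### 3.1 Best Response with Memory

A *memory* is a sequence $w=(w_0,w_1,\dots)$ of non-negative numbers with sum $1$. We set $w_n=0$ for $n<0$ and write $w(z)=\sum_n w_nz^n$. A memory is *finite* if it has finite support, and *exponential* if $w_n=(1-\theta)\theta^n$ for some $\theta\in[0,1)$. The agents of [1] have the memory $\delta=(1,0,0,\dots)$.

Let $S_t=(p_t^1,\dots,p_t^k)$, $\ell_t$, and $y_t=c(\ell_t)$ be the profile, loads, and costs in round $t$. The *forecast* of an agent $i$ with memory $w$ is

$$u^i_t=\sum_{n\ge0}w_n\,y_{t-n}.$$

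The process starts from a *history*, which consists of a profile $S_0$ and arbitrary loads $\ell_t\in\{0,\dots,k\}^E$ for $t<0$. This includes starting from an empty network.

A *schedule* specifies which agents are *active* in each round, such that everybody is active infinitely often. An agent active in round $t+1$ chooses $p^i_{t+1}$ to minimize $\langle u^i_t,p\rangle$ and keeps its strategy if that is a minimizer. Inactive agents do not change. The schedule is *simultaneous* if everybody is always active, and *sequential* if exactly one agent is active per round.

### 3.2 Convergence and Strict Cycles

The process *converges* if $S_t$ is eventually one fixed equilibrium. A game is *generic* if no two strategies of an agent have equal cost under the average of the cost vectors of a finite list of profiles. For costs $d(e)f(\ell)$, this excludes only countably many hyperplanes of travel times.

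A *strict cycle* is a non-constant periodic run $(S_t)_{t\in\mathbb Z}$ with a periodic schedule, in which every active agent has a unique minimizer. This amounts to finitely many strict inequalities. A strict cycle thus survives small changes to the travel times, and any history that follows it for long enough stays on it forever.

### 3.3 Common Bases

A non-increasing memory $a$ is a *base* of the memory $w$ if there are $\lambda>0$ and $\rho_1\ge\rho_2\ge\dots\ge0$ with

$$w_n=\lambda a_n+\sum_{j=1}^n\rho_j\,w_{n-j}\qquad\text{for all }n\ge0. \tag{1}$$

Summing over $n$ gives $\lambda+\sum_j\rho_j=1$. In terms of forecasts, (1) says that

$$u_t=\lambda v_t+\sum_{j\ge1}\rho_j\,u_{t-j},\qquad\text{where } v_t=\sum_{n\ge0}a_n\,y_{t-n}. \tag{2}$$

One can think of $v_t$ as a traffic report, which the agent blends with its own earlier forecasts. Memories have a *common base* if one $a$ works for all of them. The values $\lambda$ and $\rho_j$ may differ between memories.

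## 4 Game Analysis

Throughout, $\mathcal W$ is a finite non-empty set of memories. Table 1 summarizes the results. We construct the cycles in Section 4.1 and prove convergence in Section 4.2.

**Table 1.** "Converges" refers to all generic synergistic games with memories from $\mathcal W$ and all histories. "Cycles" means that some generic $f$-network has a strict cycle.

| $\mathcal W$ | arbitrary schedules | simultaneous |
|---|---|---|
| one non-increasing memory | converges (Theorem 7) | converges (Theorem 7) |
| any other set with a common base | cycles (Theorem 4) | converges (Theorem 7) |
| no common base | cycles (Theorem 4) | cycles (Theorem 4) |

### 4.1 Best-Response Cycles

We look for rotating cycles. Every agent has strategies indexed by $\mathbb Z_q$ and plays strategy $t$ in round $t$. In that round, strategy $s$ costs $h_w(s-t)$ for an agent with memory $w$. We want the strategies in use to be cheapest in total, while each agent's forecast favors the next one.

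Formally, for $q\ge2$ and functions $h_w\colon\mathbb Z_q\to\mathbb R$, let

$$H(j)=\sum_{w\in\mathcal W}h_w(j)\qquad\text{and}\qquad F_w(j)=\sum_{n\ge0}w_n\,h_w(j+n).$$

The functions form a *pattern* for $\mathcal W$ if

- $H(0)<H(j)$ for all $j\ne0$, and
- $F_w(1)<F_w(j)$ for all $w\in\mathcal W$ and $j\ne1$.

They form a *weak pattern* if the second condition is only required for $j=0$.

For example, take $\delta$ and $w=(\frac12,\frac12,0,\dots)$. With $q=4$, $h_\delta=(1,0,3,1)$, and $h_w=(1,3,0,4)$, we get $H=(2,3,3,5)$, $F_\delta=h_\delta$, and $2F_w=(4,3,4,5)$. This is a pattern.

We first show that the absence of patterns forces a common base. We then turn patterns into games, and games into road networks.

**Lemma 1.** *(a) If no non-empty subset of $\mathcal W$ has a pattern, then $\mathcal W$ has a common base. (b) If $\mathcal W$ has no weak pattern, then it consists of one non-increasing memory.*

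*Proof.* We treat both parts together. Gordan's theorem states that finitely many linear forms are either all positive at some point, or have a non-trivial non-negative combination that vanishes identically.

For fixed $q$, this yields multipliers $\nu_j\ge0$ for the forms $H(j)-H(0)$ and $\mu^w_j\ge0$ for the forms $F_w(j)-F_w(1)$. Forms that do not occur get multiplier $0$. Thus $\nu_0=\mu^w_1=0$, and in part (b), $\mu^w_j=0$ for all $j\neq0$. Let $N=\sum_j\nu_j$ and $M_w=\sum_j\mu^w_j$, scaled such that $N+\sum_wM_w=1$. As the coefficient of $h_w(n)$ vanishes,

$$\nu_n+\sum_{j\ge0}w_j\,\mu^w_{n-j}=N\,[n\equiv0]+M_w\sum_{j\equiv n-1}w_j,$$

where congruences are modulo $q$ and $[\cdot]$ is the indicator of a condition.

View $\nu$ and $\mu^w$ as periodic sequences on $\mathbb Z$. Let $q\to\infty$ along a subsequence on which $N$, all $M_w$, and all entries converge, and use the same names for the limits. Dominated convergence gives

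$$\nu_n+\sum_{j\ge0}w_j\,\mu^w_{n-j}=N\,[n=0]+M_w\,w_{n-1}\qquad\text{for all }n\in\mathbb Z. \tag{3}$$

Every finite interval fits into one period for large $q$, so $\sum_{n\in\mathbb Z}\nu_n\le N$ and $\sum_{n\in\mathbb Z}\mu^w_n\le M_w$. Summing (3) over $n$ shows that both are equalities.

We claim that $N>0$. Otherwise, $\nu=0$ and $M_w>0$ for some $w$. Then (3) expresses $w_{n-1}$ as a convex combination of the values $w_{n-j}$, with weights $\mu_j^w/M_w$. Choose $j$ with $\mu^w_j>0$ and note that $j\ne1$. If $w$ attains its maximum at $n-1$, it also does at $n-j$. By iteration, it attains its maximum infinitely often, contradicting $\sum_nw_n=1$.

Now fix $w$, write $\mu=\mu^w$ and $M=M_w$, and let $b$ be the first index with $w_b>0$. For $n<0$, the right side of (3) is zero. Hence $\nu_n=0$ for $n<0$ and $\mu_j=0$ for $j<-b$. For $n=0$, we then get $w_b\,\mu_{-b}=N$, so $\mu_{-b}>0$.

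We claim that $b=0$. In part (b), this is immediate from $\mu_{-b}>0$. In part (a), suppose $b\ge1$. For $j\ge0$, equation (3) with $n=j+1$ gives $Mw_j\ge\mu_{-b}\,w_{j+b+1}$. The zeros $w_0,\dots,w_{b-1}$ therefore propagate, and $w$ is supported on indices congruent to $-1$ modulo $b+1$. With $q=b+1$ and $h_w(j)=[j\ne0]$, we obtain $F_w(j)=h_w(j-1)$. This is a pattern for $\{w\}$, a contradiction.

Thus $\nu$ and $\mu$ vanish on negative indices, and (3) is the power series identity

$$w(z)\,\bigl(\mu(z)-Mz\bigr)=N-\nu(z).$$

Divide by $1-z$ and compare coefficients. With the tails $\bar\nu_n=\sum_{j>n}\nu_j$ and $\bar\mu_n=\sum_{j>n}\mu_j$, this yields

$$\mu_0w_n=\bar\nu_n+\sum_{j=1}^n\bar\mu_j\,w_{n-j}.$$

Both tails are non-negative and non-increasing. Moreover, $\bar\nu_0=N>0$, and $\bar\nu$ is summable as $\bar\nu_n\le\mu_0w_n$. So (1) holds with $a=\bar\nu/\sum_n\bar\nu_n$ and $\rho_j=\bar\mu_j/\mu_0$. Since $a$ does not depend on $w$, this proves (a). In part (b), all $\rho_j$ are zero, so $w=a$. ∎

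The next step uses two families of resources. The first is empty except when it should be cheap or expensive in the proportions given by $H$; more precisely, each of its resources is empty in exactly one round per period. The second has almost constant load but changing users, which shifts cost between the memories.

**Lemma 2.** *If $\mathcal W$ has a pattern, then some congestion game with non-empty strategies, costs $d(e)f(\ell)$, and memories from $\mathcal W$ has a simultaneous strict cycle. If $\mathcal W$ has a weak pattern, then such a game has a strict cycle in which every round has the same number of active agents, all of whom switch.*

*Proof.* Let $m=|\mathcal W|$. The pattern conditions are strict, and they are invariant under a common positive scaling and under adding a constant to any $h_w$. We may thus assume that all $h_w$ and $D=H/m$ are integer-valued and that $h_w(0)=0$. Then $D(0)=0$ and $D(j)\ge1$ for $j\neq0$.

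Fix an integer $C\ge\max_{w,j}|h_w(j)-D(j)|$. For a large integer $K$, define the non-negative integers

$$\gamma^w_1(j)=KD(j),\qquad \gamma^w_2(j)=K\bigl(C+h_w(j)-D(j)\bigr)+[j\ne0],$$

and let $n$ be an upper bound on all of them.

The agents are the pairs $(w,x)\in\mathcal W\times\mathbb Z_n$, where $w$ is the agent's memory. The resources are the triples $(b,\tau,x)\in\{1,2\}\times\mathbb Z_q\times\mathbb Z_n$. For all $b$ and $\tau$, strategy $s\in\mathbb Z_q$ of agent $(w,x)$ contains the resources

$$(b,\tau,x+1),\ \dots,\ \bigl(b,\tau,x+\gamma^w_b(s-\tau)\bigr).$$

Resources of family $b$ have travel time $d_b$, where $f(\infty)=\lim_\ell f(\ell)$ and

$$d_1=\frac1{K\,(f(0)-f(\infty))},\qquad d_2=\frac1{K\,(f(mKC)-f(mKC+m))}.$$

Suppose everybody plays $t$. Then $(b,\tau,x)$ has load $\sum_w\gamma^w_b(t-\tau)$. This is $KH(t-\tau)$ for $b=1$ and $mKC+m[\tau\ne t]$ for $b=2$. As $K\to\infty$, the resource thus costs

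$$d_1f(\infty)+\frac{[\tau=t]+o(1)}K\quad\text{if }b=1,\qquad d_2f(mKC+m)+\frac{[\tau=t]}K\quad\text{if }b=2.$$

All strategies of an agent contain equally many resources of each family. The first summands therefore contribute an amount independent of $s$ and $t$. For strategy $s$, the second summands contribute

$$\frac{\gamma_1^w(s-t)+\gamma_2^w(s-t)}K+o(1)=C+h_w(s-t)+o(1).$$

Let everybody play $t \bmod q$ in round $t$. After round $t$, strategy $s$ then has the forecast $C_w+F_w(s-t)+o(1)$, where $C_w$ depends only on $w$ and $K$. For a pattern and large $K$, the unique minimizer is $s=t+1$, as required.

For a weak pattern, split each agent $(w,x)$ into $q$ agents $(w,x,s)$. Agent $(w,x,s)$ has two strategies: the old strategy $s$, and a new *waiting* resource that belongs to $(w,x)$. It plays $s$ in rounds congruent to $s$ and waits otherwise. The old resources have the same loads as before, and each waiting resource always has load $q-1$.

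Choose the travel time of the waiting resource such that it costs $C_w+(F_w(0)+F_w(1))/2$. For large $K$, this exceeds the forecast of strategy $s$ after round $s-1$, and in particular it is positive. It is below the forecast of $s$ after round $s$. Activating $(w,x,s)$ exactly in the rounds congruent to $s$ or $s+1$ thus gives the claimed cycle. ∎

Simply stringing the resources together into paths would let agents combine parts of different strategies. We prevent this by passing to a covering graph of large girth.

**Lemma 3.** *Lemma 2 also holds with a generic $f$-network in place of the congestion game.*

*Proof.* Form a bipartite multigraph on the agents and resources. It has an edge with label $p$ between $i$ and $e$ for each $p\in P_i$ containing $e$. A *cover* replaces all vertices by the same number of copies and each edge by a perfect matching between the copies of its endpoints.

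There is a cover of girth greater than $2|E|$, by iterating the following standard construction. Index the copies by vectors $x$ over $\mathbb Z_2$ with one coordinate per edge. For an edge $uv$, match $(u,x)$ to $(v,x')$, where $x'$ differs from $x$ exactly in that edge's coordinate. A cycle in this cover projects to a closed non-backtracking walk that uses each edge an even number of times. The edges of this walk contain a cycle, so the girth at least doubles.

Order $E$ arbitrarily. Each resource copy becomes a directed edge with its own endpoints. Each agent copy $A$ gets its own origin and destination. For each strategy $p$, we add *connector* edges that lead from the origin of $A$ to its destination, through the resource copies joined to $A$ with label $p$, in increasing order. These connectors belong to $(A,p)$. The resulting graph is acyclic.

We claim that $A$ has no other paths. Any path of $A$ traverses copies $R_1,\dots,R_h$ of distinct resources, so $h\le|E|$. Its connectors belong to pairs $(A_0,p_0),\dots,(A_h,p_h)$ with $A_0=A_h=A$. This defines a closed walk $A_0,R_1,A_1,\dots,R_h,A_h$ in the cover, which enters $R_j$ with label $p_{j-1}$ and leaves it with label $p_j$. By the girth bound, its edges form a tree, so each is used an even number of times. As $R_j$ is visited only once, the two edges at $R_j$ coincide. Hence all pairs $(A_j,p_j)$ are equal, proving the claim.

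Let every copy of an agent inherit its memory, activations, and moves. Then every copy of a resource has the original load, and we give it the original travel time. With sufficiently small positive travel times on the connectors, the strict cycle persists. A further small perturbation makes the game generic. ∎

**Theorem 4.** *(a) If $\mathcal W$ has no common base, then simultaneous best response has a strict cycle in a generic $f$-network with memories from $\mathcal W$. (b) Unless $\mathcal W$ consists of one non-increasing memory, some schedule has a strict cycle in such a network.*

*Proof.* Lemma 1 provides a pattern for a subset of $\mathcal W$ in part (a) and a weak pattern in part (b). Now apply Lemma 3. ∎

If memories fade slowly, it hardly matters whether a group moves at once or in quick succession. This lets us make the cycle of part (b) sequential.

**Theorem 5.** *There is a generic $f$-network with two exponential memories in which a sequential schedule has a strict cycle.*

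*Proof.* Apply Lemmas 1(b) and 3 to the exponential memories with $\theta\in\{\frac13,\frac12\}$. We get a strict cycle $(S_t)$ in which the same number $\kappa$ of agents switch in each round.

Take $B$ disjoint copies of this game, let $L=B\kappa$, and replace each $\theta$ by $\theta^{1/L}$. The copies take turns, and each performs its next $\kappa$ switches one at a time. Thus, every copy advances by one step per $L$ rounds.

Consider an agent about to switch during the step from $S_t$ to $S_{t+1}$ in its copy. Its new memory puts total weight $(1-\theta)\theta^n$ on the lags $nL,\dots,(n+1)L-1$. At all but at most $\kappa$ of these lags, its copy was in the profile $S_{t-n}$. The exceptional lags have total weight at most

$$\sum_{n\ge0}\kappa\,(1-\theta^{1/L})\,\theta^n=\frac{\kappa\,(1-\theta^{1/L})}{1-\theta}.$$

This tends to $0$ as $B\to\infty$, while the costs stay bounded. So the forecasts tend to those of the original cycle, and for large $B$ every switch is still the unique best response. ∎

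### 4.2 Convergence with a Common Base

An agent with memory may switch to a path that is currently more expensive. Rosenthal's potential [11],

$$\phi(\ell)=\sum_{e\in E}\sum_{j=0}^{\ell_e}c_e(j),$$

may therefore increase. We add two corrections. A shared one measures how outdated the report $v_t$ is. An individual one measures how poorly an agent's path fares under its own earlier forecasts. With the right weights, the terms involving the report cancel.

The first correction is built from the *gap*

$$\Gamma(\ell',\ell)=\phi(\ell)+\langle c(\ell),\ell'-\ell\rangle-\phi(\ell').$$

Its non-negativity is the key inequality in [1, Section 4.2].

**Lemma 6.** *In a synergistic game, $\Gamma(\ell',\ell)\ge0$. If equality holds, then $c(\ell')\ge c(\ell)$ in every coordinate.*

*Proof.* If $\ell'_e\ge\ell_e$, resource $e$ contributes $\sum_{j=\ell_e+1}^{\ell'_e}(c_e(\ell_e)-c_e(j))$. Otherwise, it contributes $\sum_{j=\ell'_e+1}^{\ell_e}(c_e(j)-c_e(\ell_e))$. All terms are non-negative. If $c_e(\ell'_e)<c_e(\ell_e)$, we are in the first case and the last term is positive. ∎

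**Theorem 7.** *Consider a generic synergistic congestion game and any history. (a) If the agents' memories have a common base, then simultaneous best response converges. (b) If all agents have the same non-increasing memory, then best response converges under every schedule.*

*Proof.* Let $a$ be the common base, and let $\lambda_i$ and $\rho^i_j$ be the parameters of agent $i$ in (1). In part (b), let $a$ be the shared memory, $\lambda_i=1$, and $\rho^i=0$. The *regret* of a strategy $p$ under a cost vector $u$ is

$$R_i(p,u)=\langle u,p\rangle-\min_{p'\in P_i}\langle u,p'\rangle\ge0.$$

For $t\ge0$, define

$$A_t=\phi(\ell_t)+\sum_{j\ge0}a_j\,\Gamma(\ell_t,\ell_{t-j}),\qquad Q^i_t=\sum_{j\ge1}\rho^i_j\,R_i(p^i_t,u^i_{t-j}),\qquad \Psi_t=A_t+\sum_{i}\frac{Q^i_t}{\lambda_i}.$$

All series converge as loads and costs are bounded, and $\Psi_t$ is at least the minimum of $\phi$ over all profiles.

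We start with $A_t$. The function $\ell\mapsto\phi(\ell)+\sum_ja_j\Gamma(\ell,\ell_{t-j})$ is affine with gradient $v_t$, since the terms $\phi(\ell)$ cancel. Its value at $\ell_{t+1}$ is thus $A_t+\langle v_t,\ell_{t+1}-\ell_t\rangle$. As $\Gamma(\ell_{t+1},\ell_{t+1})=0$, replacing each $a_j$ in this value by $a_{j+1}$ gives $A_{t+1}$. Hence

$$A_{t+1}-A_t=\langle v_t,\ell_{t+1}-\ell_t\rangle-G_t,\qquad G_t=\sum_{j\ge0}(a_j-a_{j+1})\,\Gamma(\ell_{t+1},\ell_{t-j}). \tag{4}$$

Next consider $Q^i_{t+1}$. Its first term $\rho^i_1R_i(p^i_{t+1},u^i_t)$ is zero, because $i$ is active in part (a) and $\rho^i_1=0$ in part (b). Using $\rho^i_{j+1}\le\rho^i_j$ and then (2), we get

$$\begin{aligned}
Q^i_{t+1}-Q^i_t&\le\sum_{j\ge1}\rho^i_j\,\bigl(R_i(p^i_{t+1},u^i_{t-j})-R_i(p^i_t,u^i_{t-j})\bigr)\\
&=\langle u^i_t-\lambda_iv_t,\;p^i_{t+1}-p^i_t\rangle\\
&\le-\lambda_i\,\langle v_t,\;p^i_{t+1}-p^i_t\rangle.
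\end{aligned}\tag{5}$$

The last step holds as no agent switches to a strategy with a worse forecast. Dividing (5) by $\lambda_i$, summing over $i$, and adding (4) yields

$$\Psi_{t+1}\le\Psi_t-G_t.$$

All terms of $G_t$ are non-negative, so $G_t\to0$.

Let $j$ be any index with $a_j>a_{j+1}$. There is at least one. As $\Gamma$ takes finitely many values, $\Gamma(\ell_{t+1},\ell_{t-j})=0$ for all large $t$. Lemma 6 gives $y_{t+1}\ge y_{t-j}$. There are only finitely many cost vectors, so $(y_t)$ is eventually periodic with period $j+1$.

Let $g$ be the least eventual period of $(y_t)$, and let $\bar y$ be the average over one such period. As $g$ divides every eventual period, $a_j=a_{j+1}$ unless $g$ divides $j+1$. Thus $a$ is constant on consecutive blocks of length $g$ and puts weight $1/g$ on each residue class modulo $g$. It follows that $v_t\to\bar y$.

By (2), the finite number $\eta=\limsup_t\|u^i_t-\bar y\|$ satisfies $\eta\le(1-\lambda_i)\eta$. Hence $u^i_t\to\bar y$ for every agent. As the game is generic, each agent has a unique cheapest strategy under $\bar y$. For large $t$, this is also the unique cheapest strategy under $u^i_t$, so the agent adopts it and keeps it. The profile is then constant and its cost vector is $\bar y$, which makes it an equilibrium. ∎

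Genericity is only used in the last paragraph, and two cases need less. If $a_0>a_1$, then $g=1$. Even with ties, the costs are then eventually constant and all late profiles are equilibria. If everybody has the same finite non-increasing memory, the forecasts eventually equal $\bar y$, so the process converges even with ties. For the memory $\delta$, this is the theorem of [1].

## 5 Forecasts for the STA Algorithm

The algorithm of [1] carries over directly to agents with memory, using one customization of the shortest-path data structure per memory and round. Call $\mathcal W$ *safe* if simultaneous best response converges from every history in every generic synergistic game with memories from $\mathcal W$. By Theorems 4 and 7, **$\mathcal W$ is safe if and only if it has a common base**. We now evaluate this condition for the usual forecasting rules.

**Corollary 8.** *(a) If all memories in $\mathcal W$ are finite, then $\mathcal W$ is safe if and only if it consists of one non-increasing memory. (b) If $\delta\in\mathcal W$, then $\mathcal W$ is safe if and only if every $w\in\mathcal W$ has $w_0>0$ and*

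$$1-\frac{w_0}{w(z)}=\sum_{j\ge1}\rho_jz^j\qquad\text{with }\rho_1\ge\rho_2\ge\dots\ge0.$$

*Proof.* Let $w$ be finite with base $a$, and let $w_n$ be its last positive entry. By (1), $0=w_{n+1}\ge\rho_1w_n$. So $\rho=0$ and $w=a$. Conversely, every non-increasing memory is its own base. This proves (a). In part (b), it shows that the common base can only be $\delta$. For $a=\delta$, equation (1) reads $w(z)(1-\rho(z))=\lambda=w_0$. ∎

A memory is a *mixture of exponentials* if $w_n=w_0\int_0^1\theta^n\,d\sigma(\theta)$ for a probability measure $\sigma$. Besides $\delta$ and all exponential memories, this includes the power laws $w_n\propto(n+1)^{-\alpha}$ with $\alpha>1$, for which $d\sigma\propto(\log\frac1\theta)^{\alpha-1}d\theta$.

**Corollary 9.** *Every finite set of mixtures of exponentials is safe. In particular, in the network of Theorem 5, simultaneous best response converges from every history.*

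*Proof.* By Lemma 10 in the appendix, $\delta$ is a common base. ∎

Two consequences are worth noting. First, discarding old data can destroy the guarantee. Two different exponential memories are safe together. After truncating both to any finite length of at least two and renormalizing, they are not.

Second, a safe memory need not put most weight on the latest round. Exponential smoothing of a two-day average gives $w\propto(1,\,1+\theta,\,\theta(1+\theta),\dots)$. For $0<\theta<1$, this memory converges under simultaneous updates in generic games, although other schedules can cycle.

## 6 Conclusions and Future Work

In generic synergistic games, simultaneous impact-blind best response is guaranteed to converge exactly when all forecasts can be derived from one fading report by (2). This gives operators a design rule. They can publish one such report and let travelers smooth it individually, provided that everybody reconsiders their route in every round.

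Several questions remain. Our cycles use very large networks and start from a prepared history. We have not determined how small they can be or when they are reached from the empty network. For strictly sequential schedules, we have a cycle but no characterization. Finally, it would be interesting to bound the number of rounds, and to consider agents who average past loads instead of past costs.

## A Appendix: Mixtures of Exponentials

The following is a form of a classical result on reciprocals of moment series that goes back to Kaluza [7]. We include a proof for completeness.

**Lemma 10.** *Every mixture of exponentials has base $\delta$.*

*Proof.* Let $m_n=\int\theta^n\,d\sigma$ and $\rho(z)=1-1/\sum_nm_nz^n$. We have to show $\rho_1\ge\rho_2\ge\dots\ge0$. Each $\rho_j$ is a polynomial in $m_1,\dots,m_j$. By approximation, we may thus assume that $\sigma$ consists of finitely many atoms in $[0,1]$.

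The rational function $G(x)=\int(x-\theta)^{-1}d\sigma$ has negative derivative away from the atoms. It has one zero $\eta_i$ between any two consecutive atoms, and by degree it has no others. As $G(x)=1/x+m_1/x^2+\cdots$ at infinity, partial fractions give

$$\frac1{G(x)}=x-m_1-\sum_i\frac{\beta_i}{x-\eta_i},\qquad\beta_i=-\frac1{G'(\eta_i)}>0.$$

Since $\sum_nm_nz^n=G(1/z)/z$, it follows that

$$\rho(z)=m_1z+\sum_i\frac{\beta_iz^2}{1-\eta_iz}.$$

For $j\ge2$, the coefficients $\rho_j=\sum_i\beta_i\eta_i^{j-2}$ are non-negative and non-increasing, as $0<\eta_i<1$. Finally, $\rho_2=m_2-m_1^2\le m_1=\rho_1$. ∎
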